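\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\ch}{ch}

\title{Two Timescale Q-learning for Sleep--Scheduling:\\ A Correction and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit TQSA-A, the two-timescale Q-learning algorithm of Prashanth, Chatterjee and Bhatnagar for scheduling sleep times in a sensor network. Their main theorem asserts that the Q-value parameter converges almost surely to a closed connected internally chain transitive invariant set of a differential inclusion. We show that this is false in the generality stated: on a network with one sensor, the policy update climbs the objective it should descend. We then give a short, self-contained proof of a corrected theorem for the same recursions. The correction takes monotone step-sizes and slowly switching Hadamard perturbations, and builds the inclusion from nearly stationary policies. It allows arbitrary features, continuously differentiable policies, arbitrary compact convex constraint sets and any number of local minima. Under two nondegeneracy conditions we recover the original inclusion itself. The proof replaces the convergence analysis of the faster recursion by one energy estimate and a summation by parts.
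\end{abstract}

\section{Introduction}

A wireless sensor network that tracks an intruder saves energy by putting sensors to sleep, at the risk of losing the intruder. Prashanth, Chatterjee and Bhatnagar \cite{PCB} treat this tradeoff as an average cost control problem and propose the algorithm TQSA-A for it. A policy parameter $w$ is tuned on a fast timescale by one-simulation simultaneous perturbation stochastic approximation (SPSA). A Q-value parameter $\theta$ is tuned on a slow timescale by temporal differences. Their main result \cite[Theorem 2]{PCB} describes the limit set of $\theta_n$ through a differential inclusion (DI).

The usual route to such a result first proves that the fast iterate converges when the slow one is frozen. Much less is enough. The slow iterate responds only to time averages, and the descent of a bounded function is nearly stationary for most of the time, whether or not it converges. Our proof rests on this observation.

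We do not prove the theorem exactly as printed, because it is false. Our results are the following.
\begin{itemize}
\item[\bf(i)] We prove a corrected theorem (Theorem \ref{thm:slow}). The whole argument is in Appendices \ref{app:tools}--\ref{app:slow} and quotes no result from stochastic approximation theory.
\item[\bf(ii)] We recover the DI of \cite{PCB} under two nondegeneracy conditions (Corollary \ref{cor:printed}).
\item[\bf(iii)] We refute the printed statement within its own sleep-scheduling model (Proposition \ref{prop:example}). The example shows that neither our condition on the perturbations nor our condition on the step-sizes can simply be dropped.
\end{itemize}

Section \ref{sec:related} discusses earlier proofs and Section \ref{sec:setting} fixes the model. Section \ref{sec:algorithm} states the algorithm and the theorems, Section \ref{sec:example} describes the counterexample, and Section \ref{sec:conclusions} concludes. All proofs are in the appendix.

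\section{Related Work}\label{sec:related}

The proof in \cite{PCB} adapts the discounted cost analysis of Bhatnagar and Lakshmanan \cite{BL}. It draws on five results from the report version of that work, including the convergence of the fast recursion. It also uses the theories of stochastic recursive inclusions and of Markov noise averaging in \cite[Chapters 5--6]{Borkar}. Panda and Bhatnagar \cite{PB} give a DI analysis of a related critic--actor scheme that does not use SPSA.

General two-timescale theorems with Markov noise are due to Karmakar and Bhatnagar \cite{KB}, Yaji and Bhatnagar \cite{YB} and Borkar \cite{Borkar24}. The last is closest to our approach, since it lets the fast iterate fail to converge and averages over invariant measures of the fast flow. It treats unprojected recursions with Lipschitz drift. Singh, Borkar and Moulines \cite{SBM} allow projections onto polyhedra, with a contractive fast map.

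Our argument relates to this literature in three ways.
\begin{itemize}
\item[\bf(i)] It needs no attractor of the fast dynamics, no measure-valued processes, no approximation of set-valued maps, no Poisson equation and no Skorokhod map. The same two lemmas serve both timescales.
\item[\bf(ii)] Its individual tools are known. The decomposition into finitely many martingales goes back at least to McLeish \cite{McLeish}, and comparison with a chain whose policy was frozen some steps earlier appears in \cite{ZXL}. Weak limits of the drift are used in \cite[Chapter 5]{Borkar}; see \cite{DR,MMM} for projected schemes. The passage from limit paths to chain transitivity is that of Bena\"im, Hofbauer and Sorin \cite{BHS}. Time-averaged gradient bounds are standard in finite-time analyses such as \cite{PB}.
\item[\bf(iii)] Holding a perturbation for several steps is also an established device \cite{BFMW,LLW}. It corresponds to the slow probing signal of extremum seeking control \cite{KW}. We have not seen it noted that TQSA-A can fail without it.
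\end{itemize}

\section{Average Cost Setting}\label{sec:setting}

As in the analysis of \cite{PCB}, there are finitely many feasible state-action pairs $x=(s,a)$. Each has a cost $g(x)$, a feature vector $\sigma_x\in\mathbb R^d$ and a next-state law $p(x,\cdot)$. The parameters $\theta$ and $w$ range over compact convex sets $D\subset\mathbb R^d$ and $C\subset\mathbb R^N$. The algorithm perturbs $w$, so the policies $\pi_w$ are defined on an open set containing $C$. Fix $\bar\delta\in(0,1]$ such that this set contains $C'=C+[-\bar\delta,\bar\delta]^N$.

\begin{assumption}\label{a:smooth}
Each probability $\pi_w(s,a)$ is a $C^1$ function of $w$.
\end{assumption}

Under $\pi_w$ the pairs form a Markov chain with matrix $P_w(x,x')=p(x,s')\pi_w(s',a')$, where $x'=(s',a')$. Let $f_w$ be its stationary law, which is unique under Assumption \ref{a:ergodic} below. The average cost, the policy objective and the mean temporal difference update are
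\begin{gather*}
J(w)=\sum_x f_w(x)g(x),\qquad R(\theta,w)=\sum_x f_w(x)\,\theta^T\sigma_x,\\
H(\theta,w)=\sum_{x,x'}f_w(x)P_w(x,x')\big(g(x)-J(w)+\theta^T\sigma_{x'}-\theta^T\sigma_x\big)\sigma_x .
\end{gather*}

We write $\ch$ for the closed convex hull and $B$ for the closed unit ball of $\mathbb R^d$. For a compact convex set $Q$, let $\Gamma_Q$ be the Euclidean projection onto $Q$. For $z\in Q$, the limit
\[
\gamma_Q(z;v)=\lim_{t\downarrow0}\frac{\Gamma_Q(z+tv)-z}{t}
\]
exists and equals the projection of $v$ onto the tangent cone of $Q$ at $z$ \cite[Section III.5.3]{HUL}.

\section{Average Cost Algorithm}\label{sec:algorithm}

\subsection{The two-timescale algorithm (TQSA-A)}

Choose $N$ nonconstant columns of a normalized Hadamard matrix of order $q$. The resulting rows $\Delta^1,\dots,\Delta^q\in\{\pm1\}^N$ satisfy
\begin{equation}\label{eq:hadamard}
\sum_l\Delta^l=0,\qquad \frac1q\sum_l\Delta^l(\Delta^l)^T=I .
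\end{equation}
The sequence $\Delta_n$ runs through these rows periodically, using each for a \emph{block} of $L$ steps. A \emph{cycle} is one pass of $qL$ steps. The usual choice is $L=1$ with $q$ as small as possible. Taking $L$ to be a power of two amounts to choosing a different Hadamard matrix, namely the Kronecker product with the Sylvester matrix of order $L$.

Fix $\delta\in(0,\bar\delta]$ and initial values $\theta_0\in D$, $w_0\in C$, $\hat J_0\in\mathbb R$. At step $n$ the action $a_n$ is drawn from $\pi_{w_n+\delta\Delta_n}(s_n,\cdot)$. With $x_n=(s_n,a_n)$ and $g_n=g(x_n)$, the updates of \cite{PCB} are
\begin{align*}
\theta_{n+1}&=\Gamma_D\big(\theta_n+b(n)V_n\big),
& V_n&=\big(g_n-\hat J_{n+1}+\theta_n^T\sigma_{x_{n+1}}-\theta_n^T\sigma_{x_n}\big)\sigma_{x_n},\\
\hat J_{n+1}&=\hat J_n+k\,a(n)\big(g_n-\hat J_n\big),\\
w_{n+1}&=\Gamma_C\big(w_n-a(n)G_n\big),
& G_n&=\delta^{-1}(\theta_n^T\sigma_{x_n})\Delta_n .
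\end{align*}

\begin{assumption}\label{a:steps}
The constant $k$ and the step-sizes are positive, $\sum a(n)=\sum b(n)=\infty$, $\sum (a(n)^2+b(n)^2)<\infty$, and $b(n)/a(n)\to0$.
\end{assumption}

\subsection{Convergence of TQSA-A}

\begin{assumption}\label{a:ergodic}
Under every $\pi_w$, the chain of states is irreducible and aperiodic.
\end{assumption}

Assumptions \ref{a:smooth}--\ref{a:ergodic} are those of \cite{PCB}. We add one more, which holds for the choice $a(n)=n^{-0.55}$, $b(n)=n^{-1}$ used in their experiments.

\begin{assumption}\label{a:monotone}
The sequences $a(n)$ and $b(n)/a(n)$ are nonincreasing.
\end{assumption}

A solution of a DI is an absolutely continuous path that satisfies it almost everywhere. A compact set $\Lambda$ is \emph{invariant} if each of its points lies on a solution $\mathbb R\to\Lambda$. It is \emph{internally chain transitive} if, for all $\theta',\theta''\in\Lambda$ and $r,T>0$, there are solutions $\zeta_1,\dots,\zeta_l$ in $\Lambda$ and times $T_i>T$ with
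\[
\zeta_1(0)=\theta',\qquad |\zeta_i(T_i)-\zeta_{i+1}(0)|<r\quad(i<l),\qquad |\zeta_l(T_l)-\theta''|<r .
\]

\paragraph{The printed statement.}
Let $K_\theta^\epsilon$ be the $\epsilon$-neighborhood in $C$ of the local minima of $R(\theta,\cdot)$, and put $h(\theta)=\{H(\theta,w):w\in K^\epsilon_\theta\}$. Let $\mathcal Y(\beta)$ be the set of values that the noise $V_n-E[V_n\mid x_0,\dots,x_n]$ can take when $\theta_n=\beta$. These are the vectors
\begin{equation}\label{eq:noise}
\sigma_x\,\beta^T\Big(\sigma_{x'}-\sum_{x''}P_v(x,x'')\sigma_{x''}\Big),
\qquad v\in\bigcup_l(C+\delta\Delta^l),\quad P_v(x,x')>0 .
\end{equation}
Theorem 2 of \cite{PCB} asserts that, under Assumptions \ref{a:smooth}--\ref{a:ergodic}, $\theta_n$ converges almost surely to a closed connected internally chain transitive invariant set of
\begin{equation}\label{eq:printed}
\dot\theta\in\bigcap_{r>0}\ch\big\{\gamma_D(\beta;y+Y):\ \beta\in D,\ |\beta-\theta|<r,\ y\in h(\beta),\ Y\in\mathcal Y(\beta)\big\}.
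\end{equation}
As in their Theorem 1, $\delta$ is understood to be small given $\epsilon$.

\paragraph{The corrected statement.}
We measure stationarity by the continuous function
\[
\rho(\theta,w)=\max_{y\in C}\,\langle\nabla_wR(\theta,w),\,w-y\rangle\ \ge0 .
\]
It vanishes exactly at the equilibria of the projected gradient flow, and in particular at all local minima. Let $\omega(\delta)$ be the maximum of $|\nabla_wR(\theta,v)-\nabla_wR(\theta,w)|$ over $\theta\in D$, $w\in C$ and $\|v-w\|_\infty\le\delta$. Define the bias and the tracking error by
\[
\eta=\delta+\omega(\delta)+\frac1L,\qquad e_n=\rho(\theta_n,w_n)+|\hat J_n-J(w_n)| .
\]
The first result says that, seen from the slow timescale, the tracking error is of order $\eta$ on average.

\begin{theorem}\label{thm:fast}
Under Assumptions \ref{a:smooth}--\ref{a:monotone} there is a constant $M$, independent of $\delta$ and $L$, such that almost surely
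\[
\limsup_{n\to\infty}\ \sup_{n'\ge n}\ \sum_{j=n}^{n'}b(j)\,(e_j-M\eta)\le0 .
\]
\end{theorem}

For the main result, put
\[
W^\epsilon_\theta=\{w\in C:\rho(\theta,w)\le\epsilon\},\qquad
h^\epsilon(\theta)=\ch\{H(\theta,w):w\in W_\theta^\epsilon\}+\epsilon B .
\]

\begin{theorem}\label{thm:slow}
Let Assumptions \ref{a:smooth}--\ref{a:monotone} hold and let $\epsilon>0$. There are $\delta_0>0$ and $L_0$ such that, for all $\delta\le\delta_0$ and $L\ge L_0$, the iterates $\theta_n$ converge almost surely to a closed connected internally chain transitive invariant set of
\begin{equation}\label{eq:di}
\dot\theta\in\{\gamma_D(\theta;y):y\in h^\epsilon(\theta)\}.
\end{equation}
\end{theorem}

The DI \eqref{eq:di} admits all nearly stationary policies, whereas \eqref{eq:printed} admits only those near local minima. On the other hand, \eqref{eq:di} enlarges the drift by an arbitrarily small ball, whereas \eqref{eq:printed} adds the whole support of the noise. When that support is nondegenerate and nearly stationary points lie near minima, the original conclusion follows.

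\begin{corollary}\label{cor:printed}
Let Assumptions \ref{a:smooth}--\ref{a:monotone} hold and let $\epsilon>0$. Suppose that for some $\epsilon'>0$, all $\theta\in D$ and all small $\delta$,
\[
\text{\rm(a)}\quad W_\theta^{\epsilon'}\subset K_\theta^\epsilon,\qquad\qquad
\text{\rm(b)}\quad \epsilon'B\subset\ch\mathcal Y(\theta).
\]
Then Theorem \ref{thm:slow} holds with \eqref{eq:printed} in place of \eqref{eq:di}. If each $R(\theta,\cdot)$ has only one stationary point in $C$, then {\rm(a)} holds for all small $\epsilon'$.
\end{corollary}

\section{Counterexample Setup and Results}\label{sec:example}

\subsection{Setup}

Take the model of \cite[Section 3]{PCB} with one sensor, so that $N=d=1$. The state is the residual sleep time $s\in\{0,1,2\}$. When awake ($s=0$), the sensor costs $c\in(0,1)$ and chooses a sleep time $a\in\{0,2\}$, which becomes the next state. When asleep, it costs $1$ and $s$ drops by one regardless of the action. We allow only $a=3$ at $s=2$ and only $a=0$ at $s=1$.

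The features are $\sigma_{(s,a)}=1/(a+1)$. This is the rule \cite[(16)--(17)]{PCB} without pruning, since its tracking term has an infinite denominator here. The Boltzmann policy \cite[(10)]{PCB} chooses to sleep with probability $\phi=\phi(w)=1/(1+e^{2w/3})$. The data are
\[
\begin{array}{c|cccc}
x&(0,0)&(0,2)&(2,3)&(1,0)\\\hline
\sigma_x&1&1/3&1/4&1\\
g(x)&c&c&1&1\\
(1+2\phi)f_w(x)&1-\phi&\phi&\phi&\phi
\end{array}
\]
and they give
\begin{equation}\label{eq:example}
R(\theta,w)=\theta\,\frac{1+7\phi/12}{1+2\phi},\qquad
H(0,w)=\frac{2(1-c)\phi}{(1+2\phi)^2}\Big(\frac{2\phi}3-\frac38\Big).
\end{equation}
Since $\phi$ is decreasing and $\phi(-1)>9/16>\phi(3)$, we can fix $\kappa>0$ with $H(0,\cdot)\ge5\kappa$ on $[-3,-1]$ and $H(0,3)\le-5\kappa$. Set $C=[-3,3]$, $D=[\kappa,2\kappa]$ and $b(n)=1/(n+1)$.

\subsection{Results}

\begin{proposition}\label{prop:example}
For every $\theta\in D$, the only stationary point of $R(\theta,\cdot)$ is its minimizer $-3$. For $\epsilon\le2$, the only nonempty invariant set of \eqref{eq:printed} is $\{2\kappa\}$. Nevertheless, for all small $\delta$, we have $w_n\to3$ and $\theta_n\to\kappa$ almost surely in each of these cases:
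\begin{itemize}
\item[\rm(i)] $\Delta_n=(-1)^n$ and $a(n)=(n+1)^{-0.55}$;
\item[\rm(ii)] the Hadamard matrix and $L$ are arbitrary, and $a(n)=(3-2\Delta_n)(n+1)^{-0.55}$.
\end{itemize}
\end{proposition}

\subsection{Discussion}

Both cases satisfy Assumptions \ref{a:smooth}--\ref{a:ergodic}, so each refutes \cite[Theorem 2]{PCB}. The proof that $w_n\to3$ also applies with $\theta$ frozen, and so refutes their Theorem 1.

Case (i) uses the smallest Hadamard matrix and the step-sizes of their experiments. It fails because an action affects later states, and these are observed after the perturbation has changed sign. In case (ii) the step-sizes spoil the cancellation of the term of order $1/\delta$ in $G_n$.

The example satisfies both conditions of Corollary \ref{cor:printed}; for (b), take $x=(0,0)$ in \eqref{eq:noise}. Hence merely holding each perturbation long enough in case (i) moves the limit from $\kappa$ to $2\kappa$.

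\section{Conclusions and Future Work}\label{sec:conclusions}

The limit set of the Q-value parameter in TQSA-A can be described without proving that the policy parameter converges. Some restriction on the perturbations and on the step-sizes is necessary. We have not determined the weakest conditions under which the DI can be confined to local minima. Going beyond Corollary \ref{cor:printed} would appear to require an analysis of escape from saddle points while $\theta$ moves.

\appendix
\section{Convergence analysis for TQSA-A}

Constants in $O(\cdot)$ do not depend on $\delta$, $L$, $\epsilon$ or the lag $m$ introduced below. The symbol $o(1)$ refers to $n\to\infty$ with these quantities fixed. Since $ka(n)\le1$ eventually, $\hat J_n$ has a deterministic bound. Thus $V_n=O(1)$ and $G_n=O(1/\delta)$. Over any fixed number of steps, $(\theta_n,w_n,\hat J_n)$ therefore moves by at most a deterministic $o(1)$.

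\subsection{Averaging and limit paths}\label{app:tools}

For $v\in C'$, Assumption \ref{a:ergodic} gives $P_v^t\to\mathbf 1f_v$. So some power of $P_v$ contracts row vectors of sum zero by a factor less than $1/2$ in $\ell^1$. This persists for higher powers and for nearby $v$. By compactness there is $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:mixing}
\|\nu P_v^t\|_1=O(\lambda^t\|\nu\|_1)\qquad(v\in C',\ \nu\mathbf 1=0).
\end{equation}
Also $f_v=\mathbf 1^T(I-P_v+\mathbf 1\mathbf 1^T)^{-1}$. The inverse exists because a left null vector satisfies $\nu\mathbf 1=0$ and $\nu=\nu P_v$, and so vanishes by \eqref{eq:mixing}. Hence $f_v$, $J$, $R$ and $H$ are $C^1$, and $\omega(\delta)\to0$ as $\delta\to0$.

Let $\mathcal F_n$ be generated by $x_0,\dots,x_n$, and trivial for $n<0$. Fix a lag $m\ge1$. For a uniformly bounded sequence of $\mathcal F_{n+1}$-measurable vectors $u_n$, put $\tilde u_n=E[u_n\mid\mathcal F_{n-m}]$. Let $\bar u_n$ be the mean of $\tilde u_j$ over the cycle containing $n$.

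\begin{lemma}\label{lem:average}
Let Assumptions \ref{a:smooth}--\ref{a:ergodic} hold.
\begin{itemize}
\item[\rm(i)] If $\alpha(n)>0$ is deterministic and square summable, then $\sum\alpha(n)(u_n-\tilde u_n)$ converges almost surely. If $\alpha$ is also nonincreasing, so does $\sum\alpha(n)(u_n-\bar u_n)$.
\item[\rm(ii)] If $\lambda^m\le\delta/L$, then
\begin{align*}
\tilde g_n&=J(w_n)+O(\delta)+o(1),\\
\tilde V_n&=H(\theta_n,w_n)+O\big(\delta+|\hat J_n-J(w_n)|\big)+o(1),\\
\bar G_n&=\nabla_wR(\theta_n,w_n)+O(\eta)+o(1).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write
\[
u_n-\tilde u_n=\sum_{i=0}^m\big(E[u_n\mid\mathcal F_{n+1-i}]-E[u_n\mid\mathcal F_{n-i}]\big).
\]
For each $i$, the summands form a bounded martingale difference sequence in $n$. Their sum with weights $\alpha(n)$ is an $L^2$-bounded martingale, so it converges. Next, $\tilde u_n-\bar u_n$ sums to zero over each cycle, so its partial sums are bounded and Dirichlet's test applies.

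(ii) Let $n\ge m$ be the $i$th step of its block, and put $v=w_{n-m}+\delta\Delta_n$. Let $\mu_j$ be the law of $x_j$ given $\mathcal F_{n-m}$. For $n-m<j\le n$, the vector
\[
\nu_j=\mu_j-\mu_{j-1}P_v=E\big[(P_{w_j+\delta\Delta_j}-P_v)(x_{j-1},\cdot)\mid\mathcal F_{n-m}\big]
\]
has sum zero and norm $O(\delta)+o(1)$. If $n-j<i$, then $\Delta_j=\Delta_n$ and the norm is $o(1)$. By \eqref{eq:mixing},
\begin{equation}\label{eq:law}
\mu_n-f_v=(\mu_{n-m}-f_v)P_v^m+\sum_{j=n-m+1}^n\nu_jP_v^{n-j}=O(\delta/L+\delta\lambda^i)+o(1).
\end{equation}
In particular, the conditional law of $(x_n,x_{n+1})$ is $f_{w_n}(x)P_{w_n}(x,x')+O(\delta)+o(1)$. This gives the first two formulas.

For the third, use \eqref{eq:law} and expand $R(\theta_n,w_n+\delta\Delta_n)$ to first order:
\[
\tilde G_n=\frac{R(\theta_n,w_n)}{\delta}\Delta_n+\Delta_n\Delta_n^T\nabla_wR(\theta_n,w_n)+O\big(\omega(\delta)+1/L+\lambda^i\big)+o(1).
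\]
Now average over a cycle, using \eqref{eq:hadamard} and $L^{-1}\sum_{i\le L}\lambda^i=O(1/L)$.
\end{proof}

The second tool is deterministic. Consider a recursion $z_{n+1}=\Gamma_Q(z_n+\alpha(n)u_n)$ in a compact convex set $Q$, with $u_n$ bounded, $0<\alpha(n)\to0$ and $\sum\alpha(n)=\infty$. On the \emph{$\alpha$-clock} $t_n=\sum_{j<n}\alpha(j)$, interpolate $z_n$ linearly, and regard other sequences as step functions: $u(t)=u_n$ on $[t_n,t_{n+1})$.

The path $z(\cdot)$ is Lipschitz and $u(\cdot)$ is bounded. Hence every sequence $\tau_i\to\infty$ has a subsequence along which, on each bounded interval, $z(\tau_i+\cdot)\to\zeta$ uniformly and $u(\tau_i+\cdot)\to v$ weakly in $L^2$. We call $\zeta:\mathbb R\to Q$ a \emph{limit path} and $v$ its \emph{drift}.

If $u_n'$ is bounded and $\sum\alpha(n)(u_n-u_n')$ converges, then $u'(\tau_i+\cdot)$ has the same weak limit, since the integral of the difference over any fixed interval tends to zero. So, under the conditions of Lemma \ref{lem:average}(i), drifts can be computed from $\tilde u_n$ or $\bar u_n$.

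\begin{lemma}\label{lem:path}
For almost every $t$, a limit path and its drift satisfy
\[
\langle v-\dot\zeta,\,y-\zeta\rangle\le0\quad(y\in Q),\qquad
\langle v,\dot\zeta\rangle=|\dot\zeta|^2,\qquad
\dot\zeta=\gamma_Q(\zeta;v).
\]
\end{lemma}

\begin{proof}
The nearest-point property gives $\langle u_n-\dot z(t),y-z_{n+1}\rangle\le0$ on $(t_n,t_{n+1})$. Along the subsequence, the first factor converges weakly to $v-\dot\zeta$ and the second uniformly to $y-\zeta$. This proves the first claim almost everywhere for a countable dense set of $y$, and hence for all $y$.

Taking $y=\zeta(t\pm s)$ and letting $s\downarrow0$ gives the second claim. Thus $v$ is the orthogonal sum of the tangent vector $\dot\zeta$ and the normal vector $v-\dot\zeta$, so its projection onto the tangent cone is $\dot\zeta$.
\end{proof}

In the next two subsections, fix $m$ with $\lambda^m\le\delta/L$. Fix also a sample path on which the series of Lemma \ref{lem:average}(i) converge for $u=g,V,G$ and $\alpha=a,b$.

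\subsection{Analysis of the $w$-recursion}\label{app:fast}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Take a joint limit path $(\theta,w,\hat J)$ of the three iterates on the $a$-clock. Its first component is constant because $b(n)/a(n)\to0$. By Lemma \ref{lem:average}, $w$ has drift $-\nabla_wR(\theta,w)+O(\eta)$, and $\hat J$ has derivative $k(J(w)-\hat J)+O(\eta)$. Lemma \ref{lem:path} and the Lipschitz continuity of $J$ give, almost everywhere,
\begin{align*}
\tfrac{d}{dt}R(\theta,w)&=-|\dot w|^2+O(\eta|\dot w|)\le-\tfrac12|\dot w|^2+O(\eta^2),\\
\rho(\theta,w)&=O(|\dot w|+\eta),\\
\tfrac{d}{dt}|\hat J-J(w)|&\le-k|\hat J-J(w)|+O(|\dot w|+\eta).
\end{align*}
Average over $[0,T]$ with $T=\eta^{-2}$. Since $R$ is bounded, the first line shows that $|\dot w|^2$ has mean $O(\eta^2)$, so $|\dot w|$ has mean $O(\eta)$. The other two lines then show that $\rho(\theta,w)+|\hat J-J(w)|$ has mean $O(\eta+1/T)=O(\eta)$. Choose $M$ so that this mean is less than $M\eta$ for every limit path.

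It follows that $\int_\tau^{\tau+T}e(t)\,dt\le M\eta T$ for all large $\tau$. Otherwise a sequence of exceptions would produce a limit path violating the bound. Covering $[t_n,t_{n'+1}]$ by consecutive intervals of length $T$, we obtain
\[
\sum_{j=n}^{n'}a(j)(e_j-M\eta)\le M\eta T\qquad\text{for all large $n$ and all $n'\ge n$.}
\]
Summation by parts against the nonincreasing weights $b(j)/a(j)$ now yields
\[
\sum_{j=n}^{n'}b(j)(e_j-M\eta)\le M\eta T\,\frac{b(n)}{a(n)}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Analysis of the $\theta$-recursion}\label{app:slow}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Since $h^\epsilon$ grows with $\epsilon$, we may assume $\epsilon\le1$. We work on the $b$-clock.

\emph{Every limit path solves \eqref{eq:di}.} The sets $W_\theta^\epsilon$ are nonempty and have a compact graph. So for each unit vector $\xi$, the function
\[
\psi_\xi(\theta)=\max\{\langle\xi,H(\theta,w)\rangle:w\in W_\theta^\epsilon\}
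\]
is bounded and upper semicontinuous. At each step either $w_n\in W^\epsilon_{\theta_n}$ or $e_n/\epsilon>1$. In both cases Lemma \ref{lem:average}(ii) gives
\[
\langle\xi,\tilde V_n\rangle\le\psi_\xi(\theta_n)+O(\delta+e_n/\epsilon)+o(1).
\]
Let $\zeta$ be a limit path of $\theta_n$ along $\tau_i$, with drift $v$. Integrate the last inequality over $[\tau_i+s,\tau_i+t]$ and let $i\to\infty$. Theorem \ref{thm:fast} and Fatou's lemma give
\[
\int_s^t\langle\xi,v\rangle\le\int_s^t\psi_\xi(\zeta)+O(\eta/\epsilon)(t-s).
\]
Choose $\delta_0$ and $L_0$ so that the factor $O(\eta/\epsilon)$ is at most $\epsilon$. Then, almost everywhere, $\langle\xi,v\rangle\le\psi_\xi(\zeta)+\epsilon$ for all $\xi$ in a countable dense set of unit vectors. The right side is the support function of the compact convex set $h^\epsilon(\zeta)$. Hence $v\in h^\epsilon(\zeta)$, and $\zeta$ solves \eqref{eq:di} by Lemma \ref{lem:path}.

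\emph{The limit set has the stated properties.} The iterates converge to $\Lambda=\bigcap_\tau\overline{\theta([\tau,\infty))}$, which is compact and connected as a nested intersection of such sets. All limit paths lie in $\Lambda$, and each point of $\Lambda$ is the value at time $0$ of some limit path. So $\Lambda$ is invariant.

Fix $\theta',\theta''\in\Lambda$ and $r,T>0$. By subsequential compactness, for all large $\tau$ the path $\theta(\tau+\cdot)$ stays at distance less than $r/2$ from some limit path on $[0,2T]$. Choose such a large $\tau'$ for which the limit path can be taken to start at $\theta'$. Then choose $\tau''>\tau'+T$ with $|\theta(\tau'')-\theta''|<r/2$. Cut $[\tau',\tau'']$ into pieces with lengths in $(T,2T]$. The limit paths attached to their left endpoints form the required chain.
\end{proof}

\section{Comparison with the printed statement}

\subsection{Recovering the original inclusion}

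\begin{proof}[Proof of Corollary \ref{cor:printed}]
Apply Theorem \ref{thm:slow} with $\epsilon'/2$. It suffices to show that $\gamma_D(\theta;y)$ lies in the right side of \eqref{eq:printed} for each $y\in h^{\epsilon'/2}(\theta)$. That set is closed and $\gamma_D$ is nonexpansive in its second argument. So by (b) we may assume that $y$ is a finite convex combination $\sum c_iy_i$, where
\[
y_i=H(\theta,w_i)+Y_i(\theta),\qquad w_i\in W_\theta^{\epsilon'/2},
\]
and each $Y_i$ is one of the linear maps \eqref{eq:noise}. For $\beta$ near $\theta$, (a) gives $w_i\in W_\beta^{\epsilon'}\subset K_\beta^\epsilon$. Hence the distance from $y_i$ to $h(\beta)+\mathcal Y(\beta)$ tends to zero as $\beta\to\theta$. It is therefore enough to prove that, for every $r>0$,
\[
\gamma_D(\theta;y)\in Z_r:=\ch\bigcup_i\{\gamma_D(\beta;y_i):\beta\in D,\ |\beta-\theta|<r\}.
\]

We use the standard switching argument. For a constant vector $u$ and any starting point in $D$, there is a Lipschitz path $z$ in $D$ whose right derivative is $\gamma_D(z(t);u)$ at every $t\ge0$ \cite[Th\'eor\`eme 3.1]{Brezis}. Let $z$ be this path from $\theta$ with input $y$. Let $z^\tau$ be the concatenated path from $\theta$ for the $\tau$-periodic input $y^\tau$ that equals $y_i$ during a fraction $c_i$ of each period.

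The vectors $y-\dot z$ and $y^\tau-\dot z^\tau$ are outward normals at $z$ and $z^\tau$. So for fixed $t$,
\[
\tfrac12|z^\tau(t)-z(t)|^2\le\int_0^t\langle y^\tau-y,\,z^\tau-z\rangle\longrightarrow0\qquad(\tau\to0),
\]
because $y^\tau-y$ has mean zero over each period and the paths are uniformly Lipschitz. For small $t$ we have $(z^\tau(t)-\theta)/t\in Z_r$ for all $\tau$. Letting $\tau\to0$ and then $t\to0$ gives $\gamma_D(\theta;y)\in Z_r$.

Finally, suppose that each $R(\theta,\cdot)$ has one stationary point $w(\theta)$, necessarily its minimizer. If (a) failed for arbitrarily small $\epsilon'$, there would be pairs $(\theta^i,w^i)$ with $\rho(\theta^i,w^i)\to0$ and $|w^i-w(\theta^i)|\ge\epsilon$. A limit point of $(\theta^i,w^i,w(\theta^i))$ would give two stationary points for one $\theta$.
\end{proof}

\subsection{Analysis of the counterexample}

\begin{proof}[Proof of Proposition \ref{prop:example}]
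By \eqref{eq:example}, $\partial_wR>0$ on $D\times C$. So $-3$ is the only stationary point, and $K_\theta^\epsilon\subset[-3,-1]$ for $\epsilon\le2$. The features lie in $[0,1]$, so $|H(\beta,w)-H(0,w)|\le2\kappa$ and $|Y|\le2\kappa$ for $\beta\in D$ and $Y\in\mathcal Y(\beta)$. Thus $y+Y\ge\kappa$ in \eqref{eq:printed}. Every solution is nondecreasing, with speed at least $\kappa$ while it is below $2\kappa$. The only solution $\mathbb R\to D$ is therefore the constant $2\kappa$.

We next show that the drift of $w_n$ on the clock $\alpha(n)=(n+1)^{-0.55}$ has a positive lower bound.

\emph{Case} (i). Put $\phi_\pm=\phi(w\pm\delta)$ and, in the order of the table,
\[
\mu_w^\pm=\frac{(1-\phi_\pm,\ \phi_\pm,\ \phi_\mp,\ \phi_\pm)}{1+\phi_++\phi_-}.
\]
Direct multiplication gives $\mu_w^\mp P_{w\pm\delta}=\mu_w^\pm$. From any pair, the chain alternating between $P_{w+\delta}$ and $P_{w-\delta}$ is at $(0,0)$ after three steps with probability bounded away from zero. It therefore forgets its initial law at a uniform geometric rate $\lambda_1<1$.

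Freezing $w_j$ over $m$ steps changes conditional laws by $o(1)$. So the law of $x_n$ given $\mathcal F_{n-m}$ is $\mu_{w_n}^\pm+O(\lambda_1^m)+o(1)$, where the sign is that of $\Delta_n$. With $\phi_\pm$ evaluated at $w_n$, this gives
\[
-\bar G_n=\frac{\theta_n(\phi_--\phi_+)}{24\,\delta\,(1+\phi_++\phi_-)}+O(\lambda_1^m/\delta)+o(1).
\]
The first term has a positive minimum on $D\times C$. Taking $m$ large and applying Lemma \ref{lem:average}(i) proves the bound.

\emph{Case} (ii). The input on the $\alpha$-clock is $u_n=-(3-2\Delta_n)G_n$. It is at least $-\theta_n/\delta$ when $\Delta_n=1$, and at least $5\theta_n/(4\delta)$ when $\Delta_n=-1$. Each sign occupies half of a cycle, so $\bar u_n\ge\kappa/(8\delta)+o(1)$. Again Lemma \ref{lem:average}(i) proves the bound.

In both cases, Lemma \ref{lem:path} shows that a limit path $\mathbb R\to C$ is nondecreasing, with speed bounded away from zero while it is below $3$. It must be the constant $3$, so $w_n\to3$.

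The estimates for $\tilde g_n$ and $\tilde V_n$ in Lemma \ref{lem:average} require neither large $L$ nor monotone step-sizes. Every limit path of $\hat J_n$ on the $a$-clock is thus bounded on $\mathbb R$ and has derivative $k(J(3)-\hat J)+O(\delta)$. Such a path stays within $O(\delta)$ of $J(3)$. Consequently
\[
\tilde V_n=H(\theta_n,3)+O(\delta)+o(1)\le-3\kappa+O(\delta)+o(1).
\]
For small $\delta$, every limit path of $\theta_n$ on the $b$-clock has drift at most $-\kappa$. By Lemma \ref{lem:path} it is the constant $\kappa$, and hence $\theta_n\to\kappa$.
\end{proof}

\end{document}
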